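# Back to That Exit: Markovian Early-Exit Inference with Skips and Revisits Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

When the losses of an early-exit model form a Markov chain, an optimal exit policy with recall can be computed in polynomial time, even if exits may be skipped. We study policies that may also return to a skipped exit and evaluate it. This setting contains Pandora's Box with Markov chain values and a free order of inspection.

We prove that the problem is PSPACE-complete. Hardness holds with three loss levels, unit evaluation costs and a stochastically monotone chain, and it persists up to an inverse-polynomial relative error. Two related objectives admit no finite approximation ratio unless P = PSPACE: prediction loss under an average latency budget (three levels), and Weitzman's reward-minus-cost objective (four levels).

With two loss levels, the problem is strongly NP-complete and has a polynomial-time approximation scheme. Whether such a scheme exists for three or more levels remains open.

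## 1 Introduction

An early-exit (EE) model attaches prediction heads to intermediate layers of a backbone network. Its exit policy decides, for each input, how much computation to spend and which prediction to return. Yang, Zhang, Morgenstern and Xu [YZMX25a] model the losses of successive exits as a Markov chain. They compute the optimal policy with *recall*, which returns the best prediction seen so far, and they close by proposing an extension to models that skip computation. Their follow-up [YZMX25b] solves the case in which exits can be skipped but are still evaluated in increasing order.

Once exits can be skipped, a policy has a second reason to look back. After a poor result at a deep exit, it may want to run a head that it passed over, using a stored activation. With such *revisits*, the policy chooses the order of evaluation.

There are good reasons to expect this problem to be tractable. For independent values and no backbone cost, Weitzman's index rule is optimal [Wei79]. In a Markov chain, each observation splits the unobserved variables into conditionally independent intervals. This splitting gives optimal adaptive observation plans in polynomial time for objectives that add up along the chain [KG09].

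We show that the problem is nevertheless PSPACE-complete. The intervals are independent, but they compete for the policy's time, because a good prediction in any one of them ends the search. Choosing between two nearly identical heads slightly changes the posterior of their neighbors. Much later, these changes decide the order among heads from different parts of the network. We use this effect to encode an arbitrary game against nature.

Earlier work and the sources of our techniques are discussed in Appendix A.

### 1.1 Contributions

- **PSPACE-Completeness with Three Loss Levels.** Deciding whether the optimal latency-aware loss is at most a given number is PSPACE-complete. This holds with unit head costs, a free backbone, and a stochastically monotone chain made of independent segments of at most eight exits. There is no fully polynomial-time approximation scheme (FPTAS) for the optimal value unless P = PSPACE (§3).
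- **No Finite Ratio for Budgeted and Profit Objectives.** With three levels, it is PSPACE-hard to decide whether zero prediction loss is attainable within an average latency budget. In Weitzman's problem with unit costs and a four-valued Markov chain, it is PSPACE-hard to decide whether any policy has positive expected profit (§3.3).
- **Approximability with Two Loss Levels.** The two-level problem is strongly NP-complete. It has a polynomial-time approximation scheme (PTAS) for arbitrary positive head costs and nonnegative backbone costs (§4).

## 2 Problem Formulation

### 2.1 Exit Decisions with Skips and Revisits

**Notations.** There are $n$ exits. Exit $i$ has loss $R_i$ in a finite set $V\subset\mathbb Q_{\ge0}$ of *loss levels*. Its head costs $c_i>0$, and the backbone block leading to it costs $d_i\ge0$. The accuracy–latency weight is absorbed into these costs. Evaluating a nonempty set $S$ of exits has latency
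$$\kappa(S)=\sum_{i\in S}c_i+\sum_{j\le\max S}d_j .$$

**Assumption 2.1** (Markovian Losses). *The sequence $R_1,\dots,R_n$ is a Markov chain, not necessarily homogeneous. Its initial law, its transition matrices and all costs are given as rational numbers.*

**Problem 2.2** (Exit with Revisits). *A policy evaluates exits one at a time, in an adaptively chosen order, and observes their losses. It may stop after any nonempty set $S$, and then pays $\min_{i\in S}R_i+\kappa(S)$. The minimum expected payment is denoted $\mathrm{OPT}$.*

Randomized policies are mixtures of deterministic ones, so some deterministic policy is optimal. Our lower bounds use a restricted class of instances.

**Definition 2.3** (Simple Instances). *A family of instances is **simple** if:*

1. *$c_i=1$ and $d_i=0$ for all $i$;*
2. *the chain is a concatenation of independent segments of at most eight exits;*
3. *the law of $R_{i+1}$ given $R_i=v$ is stochastically nondecreasing in $v$ on the support of $R_i$;*
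4. *all numerators and denominators in the input are bounded by a fixed polynomial in $n$.*

### 2.2 Clause Games

A *clause game* has Boolean variables $x_1,\dots,x_p$, set in this order. A *decision* variable is set by a player who sees all earlier values. A *random* variable is an independent fair bit. There are clauses $e=1,\dots,m$ with integer weights $1\le w_e\le W$. Each clause is a disjunction of one or two literals on distinct variables. The value $\mathrm{val}$ is the largest expected weight of satisfied clauses that the player can achieve.

The next lemma is a routine consequence of IP = PSPACE. It is proved in Section B.1.

**Lemma 2.4** (Hard Clause Games). *Given a clause game and a number $\tau$, it is PSPACE-hard to distinguish $\mathrm{val}=\tau$ from $\mathrm{val}\le\tau-\frac12$. This holds when $W\le2m$, every literal occurs in at most three clauses, and every random variable occurs exactly once, unnegated. Without random variables, the same problem is NP-hard.*

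## 3 On Exit Policies with Three Loss Levels

**Theorem 3.1** (PSPACE-Completeness). *For Problem 2.2, deciding whether $\mathrm{OPT}\le\theta$ is PSPACE-complete. For an absolute constant $C$, it is PSPACE-hard to distinguish $\mathrm{OPT}\le\theta$ from $\mathrm{OPT}\ge(1+n^{-C})\theta$, even on simple instances with $|V|=3$.*

**Remark.** The theorem also limits policies that never compute $\mathrm{OPT}$. Payments in simple instances are polynomially bounded, so simulation estimates a policy's cost to inverse-polynomial accuracy. Hence no polynomial-time policy, index-based or otherwise, is always within a factor $1+\frac12n^{-C}$ of optimal unless BPP = PSPACE.

### 3.1 From Clause Games to Markov Chains

Fix a game from Lemma 2.4. We create one *gate* exit for each random variable and one gate for each of the two literals of a decision variable. We also create one *clause exit* for each occurrence of a literal in a clause. Let $n\ge p+m$ be the number of exits, and put
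$$K=100n^2W,\qquad \rho=K^{-18},\qquad H=4n/\rho .$$
The loss levels are $0$, $H$ and $H+1$. An exit *succeeds* if its loss is $0$, and *fails* otherwise.

**Slots.** Each clause shares a literal with at most four others. Greedily choose colors $\chi(e)\in\{2,\dots,6\}$ so that clauses sharing a literal have different colors. Create $n$ slots:

- Each variable $x_i$ gets an *early* slot of priority $(p+1-i)K^7$.
- Each clause $e$ gets one slot per literal, of priority $g_e=e\cdot K^{\chi(e)}$.
- Each decision variable $x_i$ gets a *late* slot of priority $iK$.

Number the slots so that their priorities satisfy $\gamma_1\ge\dots\ge\gamma_n$. Only two slots of the same clause can tie. The early slot of $x_i$ is slot $i$. Let $t_e$ be the first slot of clause $e$, and let $t'_i$ be the late slot of $x_i$.

The slots describe the intended order of evaluation. The order along the chain is different: there is one independent segment per variable. Successes originate in rare random events called *sparks*. A spark of *rate* $r$ occurs with probability $\rho r$.

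**Segment of a decision variable $x_i$.** Let $\ell$ be a literal of $x_i$, with clauses $e_1,\dots,e_r$ listed in increasing color, where $0\le r\le3$. The *arm* of $\ell$ is the path $y_0,y_1,\dots,y_r$, where $y_0$ is the gate of $\ell$ and $y_j$ is its exit for $e_j$. The segment consists of the two arms, with their gates adjacent in the middle.

Put $A_0=0$ and, for $j\ge1$,
$$A_j=g_{e_j}/w_{e_j},\qquad \alpha_j=A_j-A_{j-1},\qquad \beta_j=w_{e_j}.$$
For the gate, put $\alpha_0=1$ and $\beta_0=iK-\delta_\ell$, where
$$\delta_\ell=\sum_{e\ni\ell}w_e\,\frac{t_e+1-i}{t'_i-i}. \tag{1}$$
Write $s_\ell=\sum_{e\ni\ell}w_e$ and $B_j=\beta_j+\dots+\beta_r$. Then $0\le\delta_\ell\le s_\ell\le3W$. Since colors increase along the arm,
$$\alpha_j\beta_j\ \ge\ g_{e_j}-nWK^{\chi(e_j)-1}\ \ge\ 1\qquad(j\ge1). \tag{2}$$

Exit $y_j$ has a spark of rate $\alpha_jB_j$. The two gates also share a *central* spark of rate $\gamma_i-iK$. The central spark and the two gate sparks are mutually exclusive. All other randomness is independent. Outcomes are determined outward from the gates:

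- A gate succeeds exactly when its own spark or the central spark occurs.
- If $y_{j-1}$ succeeds, then $y_j$ succeeds with probability $B_j/B_{j-1}$.
- If $y_{j-1}$ fails, then $y_j$ succeeds exactly when its own spark occurs.

Every failure in this segment has loss $H$.

**Segment of a random variable $x_i$.** Let $e$ be its clause. The segment consists of the gate followed by the clause exit. Draw a fair bit $b_i$.

- The gate succeeds exactly when a central spark of rate $\gamma_i$ occurs. Otherwise its loss is $H+1-b_i$, which reveals the bit.
- If the gate succeeds, the clause exit succeeds with probability $1/K$.
- If the gate fails, the clause exit succeeds exactly when its own spark occurs. That spark has rate $g_e+w_eb_i$.

A failed clause exit has loss $H$.

**Lemma 3.2** (Validity). *The construction runs in polynomial time and produces simple instances. For every bit vector $b$, the rates of all sparks sum to at most $K^8$.*

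### 3.2 Structure of the Optimal Policy

Fix $b$. If exactly one spark occurs, the successful exits form an interval, which we call a *run*. The *weight* of a run is the rate of its spark times the probability that the spark produces that run. For example, the run $\{y_h,\dots,y_j\}$ in an arm has weight $\alpha_h\beta_j$.

Let $C_b(S)$ be the total weight of the runs that meet $S$. For an order $\sigma$ of all exits, with prefixes $S_1,\dots,S_n$, define its *score*
$$\Phi_b(\sigma)=\sum_{t=1}^{n-1}C_b(S_t).$$

Call a deterministic policy *exhaustive* if it continues until it sees a success or has evaluated every exit, and then stops. For each $b$, it follows some order $\sigma_b$ as long as it sees only failures. Let $P_0$ be the probability that every exit fails.

**Lemma 3.3** (Reduction to Scores). *Some exhaustive policy is optimal. Moreover,*
$$\mathrm{OPT}=\min_{\text{policies}}\mathbb E\big[\,|S|+H\cdot\mathbf 1\{\text{no success in }S\}\big], \tag{3}$$
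*and*
$$\Big|\,\mathrm{OPT}-\Big(HP_0+n-\rho\max_{\text{exhaustive}}\mathbb E_b\,\Phi_b(\sigma_b)\Big)\Big|\le\frac{\rho}{16}. \tag{4}$$

A set $S$ *fills* slots as follows. If it contains $j$ gates of a variable, it fills the first $j$ slots of that variable. If it contains $j$ exits of a clause, it fills the first $j$ slots of that clause.

**Definition 3.4** (Regular Orders). *A set $S$ is **regular** if it fills slots $1,\dots,|S|$. An order is regular if all its prefixes are regular.*

**Lemma 3.5** (The Order Is Forced). *For every $b$, every regular order has a higher score than every irregular order.*

A regular order defines a truth assignment $a$. A random variable takes the value $b_i$. For a decision variable, the true literal is the one whose gate is postponed to the late slot.

**Lemma 3.6** (Scores Count Satisfied Clauses). *There is an affine function $\Phi^0$ of $b$, computable in polynomial time, such that every regular order satisfies*
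$$\Phi_b(\sigma)=\Phi^0(b)+\sum_e w_e\,a(\ell_e).$$
*Here $\ell_e$ is the literal of $e$ whose clause exit is evaluated first.*

A policy that maximizes the expected score therefore plays the clause game optimally during its first $p$ evaluations. Section B proves these lemmas and Theorem 3.1.

### 3.3 Objectives with No Finite Approximation Ratio

The relative gap in Theorem 3.1 is small. For two other standard objectives it becomes unbounded.

**Corollary 3.7** (Average Latency Budget). *Consider instances with $|V|=3$, unit head costs, and $d_i=0$ except at the last exit. For an absolute constant $C$, it is PSPACE-hard to distinguish the following cases:*

- *Some policy has zero prediction loss and expected latency at most $\theta$.*
- *Every policy with expected latency at most $\theta$ has expected prediction loss at least $n^{-C}$.*

In Weitzman's problem, boxes are opened in any adaptive order. The profit is the largest reward found minus the opening costs, and opening nothing earns zero.

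**Corollary 3.8** (Weitzman's Objective). *Suppose that all opening costs are $1$ and the rewards form a Markov chain on four nonnegative values. For an absolute constant $C$, it is PSPACE-hard to distinguish optimal expected profit $0$ from optimal expected profit at least $n^{-C}$.*

Neither optimal value can therefore be approximated within any finite factor in polynomial time, unless P = PSPACE.

## 4 On Exit Policies with Two Loss Levels

With two levels, a policy should stop as soon as it sees the lower one. All failures look alike, so a deterministic policy is simply a list of exits.

**Theorem 4.1** (Hardness and Approximation, Two Levels). *Consider Problem 2.2 with $|V|=2$.*

1. *Deciding whether $\mathrm{OPT}\le\theta$ is strongly NP-complete. There is no FPTAS unless P = NP, even on simple instances.*
2. *For every $\varepsilon\in(0,1]$, a policy of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time $L^{O(1/\varepsilon^2)}$, where $L$ is the input length.*

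Thus three levels are necessary in Theorem 3.1, unless NP = PSPACE. The proof is in Section C.

## 5 Conclusions

The Markov property makes exit policies tractable when heads are evaluated from shallow to deep. If skipped heads can be revisited, the problem is PSPACE-complete with three loss levels. With two levels it has a PTAS, and no FPTAS unless P = NP.

These are worst-case results. The hard instances use rare successes and postpone many heads, so they do not address policies that store only a few activations. For the objective of Problem 2.2, our gap is only inverse-polynomial. We have not determined whether a PTAS exists for three or more levels.

# Appendix

## A Related Work

**Markovian Search.** The closest results are polynomial-time optimal policies for Markovian values under order constraints. They cover a line [YZMX25a], a line with forward skips [YZMX25b], and trees and forests [YZMX25b, YZMX25c]. In all of them, observations follow the direction of the dependence. Krause and Guestrin [KG09] allow observations in any order on a chain, with rewards that decompose along the chain. They prove hardness for polytrees. Our objective does not decompose in this way, and it is hard on chains.

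**Pandora's Box with Correlations.** Chawla et al. [CGT+20] approximate the best fixed-order policy under arbitrary correlation. They also prove hardness of approximation for the profit objective under such correlation. Fully adaptive benchmarks are studied in [CGMT23], for explicit supports and for mixtures of product distributions. For independent values, NP-hardness is known under general order constraints [BFLL20] and under nonobligatory inspection [FLL23]. Corollary 3.8 keeps Weitzman's rules and replaces only independence, by a four-state chain.

**Min-Sum Ordering and Games Against Nature.** The two-level problem is related to min-sum set cover [FLT04] and to evaluating a disjunction of correlated bits [KKM05]. Greedy algorithms give 4-approximations for those problems. Our PTAS adapts the shifting-and-restarting method of Sitters [Sit14]. Reductions from stochastic satisfiability go back to Papadimitriou [Pap85], and were used for online matching in [PPSW21]. The new part of our reduction is the realization of such a game by a Markov chain with no constraint on the order of observation.

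## B More Details for Three Loss Levels

### B.1 Hard Clause Games

We use two published facts.

- [Sha92] Every language in PSPACE has a polynomial-time public-coin interactive proof. On a yes-instance, some prover is accepted with probability $1$. On a no-instance, every prover is accepted with probability at most $\frac12$.
- [GJS76] For literals $u_1,u_2,u_3$ and a fresh variable $z$, consider the ten clauses $(z)$, $(u_j)$, $(u_j\vee\bar z)$ for $j\le 3$, and $(\bar u_h\vee\bar u_j)$ for $h<j\le3$. The best choice of $z$ satisfies seven of them if $u_1\vee u_2\vee u_3$ holds, and six otherwise.

*Proof of Lemma 2.4.* Take the prover's bits as decision variables and the verifier's coins as random variables, in the order of the interaction. Encode the verifier's final circuit as a 3-CNF formula with $M$ clauses, appending its internal wires as decision variables. Replace each clause by the ten-clause gadget with unit weights, and append the fresh variables as decision variables. Delete variables that do not occur. The value is now $7M$ on a yes-instance and at most $7M-\frac12$ on a no-instance.

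Next, replace the occurrences of each variable $x$ by distinct copies $x^1,\dots,x^r$. The copies are decision variables, placed at the end of the order. Put $x^0=x$ and $U=10M$. Link $x^{j-1}$ to $x^j$ by the clauses $(x^{j-1}\vee\bar x^j)$ and $(\bar x^{j-1}\vee x^j)$, each of weight $U$. For the first link of a random variable, use instead $(x\vee\bar x^1)$ with weight $2U$ and $(x^1)$ with weight $U$.

Fix the original variables. Each link earns exactly $U$ less when its ends differ than when they agree. The gadget clauses have total weight $U$. So setting every copy equal to its original is optimal.

Let $\tau$ be $7M$ plus the expected weight of the links when all ends agree. The stated gap follows. Each literal occurs in at most two link clauses and one gadget clause, and $W\le2U\le2m$. Starting from 3SAT instead gives the NP-hard version. □

### B.2 Validity and Reduction to Scores

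We introduce *ideal* weights, which do not depend on $b$. They differ from the true weights in three ways:

1. Runs $\{y_0,\dots,y_j\}$ with $j\ge1$ that come from a decision gate's own spark get weight zero.
2. The singleton run at a gate of a decision variable $x_i$ gets weight $iK$.
3. The singleton run at the clause exit of a random variable gets weight $g_e$.

Let $C^\circ(S)$ be the ideal weight of the runs meeting $S$. The changes total at most $2\sum_\ell s_\ell\le2nW$, so
$$|C_b(S)-C^\circ(S)|\le2nW. \tag{5}$$

Along a regular order, slot $t$ increases $C^\circ$ by exactly $\gamma_t$:

- An early slot $i$ covers all central runs of $x_i$ and, for a decision variable, one gate singleton. The total is $\gamma_i$.
- The clause exits of an arm are evaluated from the far end inward. So $y_j$ newly covers exactly the runs $\{y_h,\dots,y_j\}$ with $1\le h\le j$, of total weight $A_j\beta_j=g_{e_j}$. The clause exit of a random variable covers its singleton.
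- A late slot covers the remaining gate singleton.

Every regular set is a prefix of a regular order. Hence
$$C^\circ(S)=G_{|S|}\quad\text{for regular }S,\qquad\text{where }G_t=\gamma_1+\dots+\gamma_t. \tag{6}$$

*Proof of Lemma 3.2.* The total rate equals the total weight of all runs. By (5) and (6), this is at most $n^2K^7+2nW\le K^8$. The rates are positive by (2). So all probabilities are valid, and the spark probabilities sum to at most $K^{-10}$.

The law of each segment is a product of factors on adjacent exits. It is therefore a Markov chain when read from left to right, and so is the concatenation of the segments. A segment has at most eight exits. Its transition probabilities come from boundedly many arithmetic operations on its parameters. Since $K\le200n^3$, their numerators and denominators are polynomially bounded.

It remains to check monotonicity. For two binary variables, monotonicity in either direction is equivalent to nonnegative covariance.

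- Along an arm, success follows success with probability $B_j/B_{j-1}\ge K^{-2}$. It follows failure with probability at most $K^{-10}$.
- Two adjacent gates of a decision variable succeed together with probability at least $\rho$. The product of their success probabilities is at most $K^{-20}<\rho$.
- For a random variable, the gate losses $0,H,H+1$ give its clause exit the success probabilities $1/K\ge\rho(g_e+w_e)\ge\rho g_e$.

Different segments are independent. □

*Proof of Lemma 3.3.* Condition on $b$. A spark of rate $r$ is the only spark with probability between $\rho r(1-\rho K^8)$ and $\rho r$. Two or more sparks occur with probability at most $\frac12\rho^2K^{16}$. Without a spark there is no success. Thus, for every $S$,
$$\big|\Pr[S\text{ contains a success}\mid b]-\rho\,C_b(S)\big|\le\rho^2K^{16}=\rho K^{-2}. \tag{7}$$
Every singleton run has weight at least $1$. So, given $b$, each exit is the only success with probability at least $\rho/2$.

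Consider the objective on the right of (3). Stopping at a success is clearly optimal. Suppose instead that a policy has seen only failures and that some exit is unevaluated. By the last bound, a success remains with conditional probability at least $\rho/2$. Continuing exhaustively adds at most $n$ evaluations and saves at least $H\rho/2=2n$ in expectation. So an exhaustive policy attains the minimum in (3).

The actual payment is always at least the expression in (3). The two agree for exhaustive policies, because a failed clause exit has loss exactly $H$. This proves (3) and the first claim.

An exhaustive policy makes
$$n-\sum_{t=1}^{n-1}\mathbf 1\{S_t\text{ contains a success}\}$$
evaluations, where $S_t$ is the prefix of $\sigma_b$ of length $t$. Its expected prediction loss is $HP_0$. Now (4) follows from (7) and $nK^{-2}\le1/16$. □

### B.3 The Order Is Forced

*Proof of Lemma 3.5.* We first show that any irregular set $S$ admits a swap that raises $C^\circ$ by at least $K/2$.

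Let $s$ be the first empty slot and $s'>s$ the last filled slot. They do not belong to the same variable or the same clause, so $\gamma_s>\gamma_{s'}$. Choose $y\notin S$ whose addition fills $s$, and $y'\in S$ whose removal empties $s'$. Define:

- the *gain*, the ideal weight of the runs that contain $y$ and miss $S$;
- the *drop*, the ideal weight of the runs that meet $S$ exactly in $y'$.

Replacing $y'$ by $y$ raises $C^\circ$ by at least the gain minus the drop.

We use two bounds. First, a central spark reaches a clause exit with probability at most $12W/K$, because $B_1/B_0\le6W/K$ in each nonempty arm. Second, the noncentral runs through a clause exit of color $\chi$ have ideal weight at most $3nWK^\chi$. Indeed, that weight is $A_jB_j$ in an arm and $g_e$ for a random variable.

*Case 1: $s$ is an early slot.* No gate of $x_s$ is in $S$. The central run that reaches no clause exit gives
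$$\text{gain}\ge(\gamma_s-nK)(1-12W/K)\ge\gamma_s-13nWK^6 .$$
If $s'$ is early, the drop is at most $\gamma_{s'}\le\gamma_s-K^7$. If $s'$ is a clause slot, the two bounds give a drop of at most $15nWK^6$. If $s'$ is late, both gates of that variable are in $S$, so the drop is at most $nK$. Since $\gamma_s\ge K^7$, the improvement is always at least $K^7-28nWK^6\ge K/2$.

*Case 2: $s$ is a clause slot of color $\chi$.* All early slots are filled, so every central run meets $S\setminus\{y'\}$. By (2), the singleton run at $y$ gives
$$\text{gain}\ge\gamma_s-nWK^{\chi-1}.$$
Suppose that $y'$ is a clause exit of color $\chi$. The next exit outward from it, if there is one, has a higher color and so lies in $S$. Every run counted in the drop therefore ends at $y'$. The drop is at most $\gamma_{s'}\le\gamma_s-K^\chi$.

Otherwise $y'$ has a lower color or $s'$ is late, and the drop is at most $3nWK^{\chi-1}$. Since $\gamma_s\ge K^\chi$, the improvement is always at least $K^\chi-4nWK^{\chi-1}\ge K/2$.

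*Case 3: $s$ is a late slot.* Then $s'$ is late too. The gain is $\gamma_s$ and the drop is $\gamma_{s'}\le\gamma_s-K$.

Repeated swaps must end at a regular set of the same size. By (6), every irregular $S$ therefore has $C^\circ(S)\le G_{|S|}-K/2$.

The full set is regular, so an irregular order has an irregular proper prefix. By (5), its score is at most $\sum_{t<n}G_t-K/2+2n^2W$. A regular order scores at least $\sum_{t<n}G_t-2n^2W$. The lemma follows from $K=100n^2W$. □

### B.4 Scores of Regular Orders

*Proof of Lemma 3.6.* Let $\Delta_t=C_b(S_t)-C_b(S_{t-1})$, so that $\Phi_b(\sigma)=\sum_t(n-t)\Delta_t$. Repeating the computation behind (6) with the true weights gives:

| Slot $t$ | $\Delta_t-\gamma_t$ |
|---|---|
| Early slot of a random variable | $0$ |
| Early slot of a decision variable with false literal $\bar\ell$ | $s_{\bar\ell}-\delta_{\bar\ell}$ |
| Exit of literal $\ell$ in clause $e$ | $w_e\,a(\ell)$ |
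| Late slot of a decision variable with true literal $\ell$ | $-\delta_\ell$ |

For the third row, consider an arm exit $y_j$. The run $\{y_0,\dots,y_j\}$ has weight $w_{e_j}$, and it is still uncovered exactly when the gate was postponed. For a random variable, the extra weight is $w_eb_i$ by construction.

Apart from the constant terms $(n-t)\gamma_t$, the slots of clause $e$ contribute
$$w_e\,a(\ell_e)+w_e(n-t_e-1)\sum_{\ell\in e}a(\ell).$$
The first term is the one in the lemma. Group the second terms by variable. A random variable contributes an affine function of $b_i$.

For a decision variable $x_i$ with true literal $\ell$, include also the contributions of its early and late slots. The total is
$$(n-i)(s_{\bar\ell}-\delta_{\bar\ell})-(n-t'_i)\delta_\ell+\sum_{e\ni\ell}w_e(n-t_e-1).$$
By (1), the last sum equals $(n-i)s_\ell-(t'_i-i)\delta_\ell$. The total is therefore
$$(n-i)(s_\ell+s_{\bar\ell}-\delta_\ell-\delta_{\bar\ell}),$$
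which does not depend on which literal is true. □

### B.5 Proofs of the Main Results

*Proof of Theorem 3.1.* **Hardness.** Take any exhaustive policy. When it is first about to form an irregular set, complete the order regularly instead. By Lemma 3.5, this does not lower the score for any $b$. So the maximum in (4) may be taken over policies whose orders are all regular.

Such a policy evaluates one gate of each of $x_1,\dots,x_p$ in turn. When it chooses a gate of $x_i$, it has seen exactly the bits $b_j$ with $j<i$. Its choices thus form a strategy in the clause game, and every deterministic strategy arises in this way. After $p$ steps it knows the whole assignment, so it can put a true literal first in every satisfied clause. By Lemma 3.6,
$$\max_{\text{exhaustive}}\mathbb E_b\,\Phi_b(\sigma_b)=\mathbb E_b\,\Phi^0(b)+\mathrm{val}.$$

The probability $P_0$ is a product over segments and can be computed exactly. Let $\theta$ be the multiple of $\rho/16$ nearest to
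$$HP_0+n-\rho\big(\mathbb E_b\,\Phi^0(b)+\tau-\tfrac14\big).$$
By (4),
$$\mathrm{val}=\tau\ \Rightarrow\ \mathrm{OPT}\le\theta-\frac\rho8,\qquad\qquad \mathrm{val}\le\tau-\tfrac12\ \Rightarrow\ \mathrm{OPT}\ge\theta+\frac\rho8 . \tag{8}$$

In both cases $0\le\tau-\mathrm{val}\le mW$, so (4) and $\mathrm{OPT}\ge1$ give $0<\theta\le\mathrm{OPT}+\rho$. Also $P_0\le1-\rho/2$, so $\mathrm{OPT}\le HP_0+n\le H-n$. Hence $\theta\le H-1$. The relative gap is at least $\rho/(8H)$, which is inverse-polynomial in $n$.

**Membership.** For a history $h$ of observations, let $\Psi(h)$ be $\Pr[h]$ times the optimal conditional expected total payment. Then
$$\Psi(h)=\min\Big\{\Pr[h]\cdot(\text{payment on stopping at }h),\ \min_{i\text{ unevaluated}}\ \sum_{v\in V}\Psi\big(h,(i,v)\big)\Big\},$$
where stopping is excluded at the empty history. Each $\Pr[h]$ is computed by matrix products. The product of all input denominators is a common denominator for all values of $\Psi$. The recursion has depth $n$, so depth-first evaluation uses polynomial space. □

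*Proof of Corollary 3.7.* Append an exit with loss $0$, head cost $1$ and backbone cost $H-1$.

In the first case of (8), follow an optimal exhaustive policy and use the new exit if everything fails. The prediction loss is zero, and the expected latency is $\mathrm{OPT}\le\theta$.

In the second case, a policy that starts with the new exit pays at least $H\ge\theta+1$. For any other deterministic policy, using the new exit is no better than stopping at an extra charge of $H$. By (3), its expected latency plus expected loss is at least $\theta+\rho/8$. The same bound holds for randomized policies. So expected latency at most $\theta$ forces expected loss at least $\rho/8$. □

*Proof of Corollary 3.8.* Put $\xi=\rho/32$ and $\mu=1/(1+H-\theta)$. With probability $1-\mu$, all rewards are $0$. Otherwise, draw the losses of §3.1 and map $0,H,H+1$ to the rewards $H,2\xi,\xi$. The state $0$ is never entered or left, so the rewards form a Markov chain. The first box opened reveals which of the two cases occurred.

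Consider the deterministic policies that open at least one box. By (3), their best expected profit lies between $Q$ and $Q+2\xi\mu$, where
$$Q=\mu(H-\mathrm{OPT})-(1-\mu)=\mu(\theta-\mathrm{OPT}).$$
In the first case of (8), this profit is at least $\mu\rho/8$, which is inverse-polynomial. In the second case it is at most $-\mu\rho/16$, so opening nothing is optimal. □

## C More Details for Two Loss Levels

*Proof of Theorem 4.1, part 1.* Apply the construction to the games of Lemma 2.4 that have no random variables. Only the levels $0$ and $H$ occur. The instances are simple, and (8) gives an inverse-polynomial relative gap. This proves strong NP-hardness and excludes an FPTAS unless P = NP. A list of exits is a certificate whose expected payment can be computed in polynomial time, so the problem is in NP. □

*Proof of Theorem 4.1, part 2.* Subtract the lower level from all losses. This removes a nonnegative constant from every payment, so it suffices to approximate the resulting instance. Write its levels as $0$ and $H$, and rescale so that $\min_ic_i=1$.

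Represent stopping without success by an extra exit $\bot$ that always succeeds and adds $H$ to $\kappa$. With $\kappa(\emptyset)=0$, the function $\kappa$ is monotone and subadditive. A policy is a list that ends with $\bot$ and does not begin with it. Its payment is $\kappa$ of the prefix ending at the first success. Call a set *admissible* if it is not $\{\bot\}$. Let $F(S)$ be the probability that every exit of $S$ fails.

**Windows.** Let $z_j=(1+\varepsilon)^j$ for $0\le j\le J$, where $J$ is the least index such that $z_J$ is at least $\kappa$ of the full set. Put $q=\lceil\varepsilon^{-2}\rceil$. For a shift $s\in\{0,\dots,q-1\}$, cut $\{0,\dots,J\}$ into windows after every index congruent to $s$ modulo $q$. Define the increasing sequence
$$u_j=(1+\varepsilon)\Big(z_j+\sum_{0\le h<j,\ h\equiv s\ (\mathrm{mod}\ q)}z_h\Big).$$

Suppose that admissible sets $S_0,\dots,S_J$ are nested within each window, that $\kappa(S_j)\le(1+\varepsilon)z_j$, and that $S_J$ is the full set. Evaluate these sets in turn, skipping repeats and taking $\bot$ last within a set. Subadditivity gives $\kappa(S_0\cup\dots\cup S_j)\le u_j$. So the expected payment is at most
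$$u_0+\sum_{j<J}(u_{j+1}-u_j)F(S_j). \tag{9}$$

**A good shift exists.** Let $T\ge1$ be the random payment of an optimal list. For $j<J$, let $S_j^*$ be its longest prefix with $\kappa(S_j^*)\le z_j$, and let $S_J^*$ be the full set. Then $F(S_j^*)=\Pr[T>z_j]$. For these sets, (9) equals $\mathbb E[u_{j(T)}]$, where $j(T)$ is the least $j$ with $z_j\ge T$.

The average of $u_j$ over the $q$ shifts is at most
$$(1+\varepsilon)\Big(z_j+\frac{z_j}{\varepsilon q}\Big)\le(1+\varepsilon)^2z_j .$$
Also $z_{j(T)}\le(1+\varepsilon)T$. So for some shift, the sets $S_j^*$ make (9) at most $(1+\varepsilon)^3\mathrm{OPT}$.

**Optimizing a window.** The sum in (9) separates over windows. By the Markov property, for real exits $i_1<\dots<i_r$,
$$F(\{i_1,\dots,i_r\})=\Pr[R_{i_1}=H]\prod_{h=2}^r\Pr[R_{i_h}=H\mid R_{i_{h-1}}=H],$$
where the conditional probabilities are entries of products of transition matrices. Round each nonzero factor up to an integer power of $1+\varepsilon/(2n)$. This overestimates $F$ by a factor of at most $1+\varepsilon$. For the set $S_j$, round each head cost up to a multiple of $\varepsilon z_j/n$. This overestimates $\kappa(S_j)$ by at most $\varepsilon z_j$.

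Scan the exits from left to right, with $\bot$ last. For each exit, choose the first set of the window that contains it, or choose none. For each of the at most $q$ sets, a dynamic program records:

- its last real exit, which determines its backbone cost;
- its rounded head cost;
- its rounded failure probability;
- whether it contains $\bot$.

Discard states in which some set is inadmissible or has rounded latency above $(1+\varepsilon)z_j$. In the last window, require every exit to belong to $S_J$.

Each set has $\mathrm{poly}(L,1/\varepsilon)$ possible records, so there are $\mathrm{poly}(L,1/\varepsilon)^q$ states. Choose the reachable final state with the smallest rounded contribution to (9). The sets $S_j^*$ are never discarded, so the true contribution of the chosen sets is at most $1+\varepsilon$ times theirs.

Trying every shift gives a list of cost at most $(1+\varepsilon)^4\mathrm{OPT}$. Rescaling $\varepsilon$ gives the stated ratio. The running time is $L^{O(1/\varepsilon^2)}$ when $\varepsilon\ge1/L$. For smaller $\varepsilon$, enumerating all lists meets the same bound. □
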